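\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Zs}{Z_{\rm sig}}
\newcommand{\hZ}{\widehat Z}
\newcommand{\Ept}{\mathcal{E}_{\rm pt}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pdim}{Pdim}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

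\title{A Short Proof of the End-to-End Risk Bound for Multi-View Pretraining in Neural Knowledge Graph Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge graph models often take their entity coordinates from unlabeled side information and use labeled triples only to fit the scoring functions.
Zhang, R\'acz, and Liu recently bounded the risk of such a pipeline, multi-view kernel PCA followed by one ReLU network per relation, by a sum of approximation, estimation, pretraining, and optimization errors.
Their proof analyzes three kernel families separately and imports its supervised oracle inequality from earlier work.
We give a short proof of the full theorem.
One variance estimate handles all three kernel families, one orthogonal projection links the two stages, and one exponential moment proves the oracle inequality.
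Beyond textbook facts, we quote only the standard approximation and pseudo-dimension bounds for ReLU networks, both of which the original proof also uses.
The resulting bound is slightly stronger: its pretraining term involves neither the score range nor third derivatives of the kernels.
\end{abstract}

\section{Introduction}
A knowledge graph (KG) records facts as triples made of a head entity, a relation, and a tail entity, and KG learning aims to score the triples that have not been observed \citep{ji2022survey}.
Labels are usually few compared with the number of entities.
It is therefore common to compute entity coordinates from unlabeled sources, such as text, and to spend the labels on the scoring functions alone.

\citet{zhang2026unified} gave a statistical theory for this practice in their Pretrained Neural Knowledge Graph (PNKG) framework.
Kernel principal component analysis (KPCA) on a weighted sum of view-specific kernel matrices supplies the coordinates, and least squares over ReLU networks supplies the scores.
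Their Theorem~1 bounds the error of the KPCA subspace.
Their main result, Theorem~2, turns this into a nonasymptotic bound on the prediction risk.

The statement is clean, but its proof takes nine lemmas.
The nonlinear kernels are expanded with a cubic remainder.
This calls for sixth moments, which are obtained by tensorized concentration and polarization in one regime and by Gaussian hypercontractivity in another.
The two stages are joined by the Davis--Kahan theorem, a Procrustes alignment, and a separate treatment of badly recovered entities.
The supervised step rests on Theorem~1 of \citet{liu2024representation}, whose proof has to be revisited so that an upper bound can replace the pseudo-dimension.

We reprove both theorems from three observations.
First, every kernel entry is a smooth function of a scalar statistic $T$, and both its bias and its variance are bounded by multiples of $\Var T$.
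Second, the projection of the true latent coordinates onto the KPCA subspace is a linear function of the pretrained coordinates, and its residual is controlled directly by the $\sin\Theta$ distance.
Two ReLU layers compute this projection and clip it to the domain of the true scores.
Third, once the desired oracle inequality is written as a single sum over the sample and a ghost sample, its negative quadratic terms absorb the label noise and the sampling error together.

Our contributions are thus the following.
(i) We prove the subspace bound with a single kernel lemma (Theorem~\ref{thm:pretrain}).
(ii) We prove the end-to-end bound, including the oracle inequality behind it, without using any result of \citet{zhang2026unified} or \citet{liu2024representation} (Theorem~\ref{thm:end2end}).
(iii) Under the same assumptions, we reduce the factor $L_\star^2+B^2$ in the pretraining term to $L_\star^2$ and remove the higher-order kernel terms.

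\section{Related Work}
\textbf{Statistical theory for KG learning.}
The model, the assumptions, both theorems, and the plan of conditioning on the pretraining data are due to \citet{zhang2026unified}.
We also keep their use of independence and Markov's inequality to aggregate the views.
Theirs is the only earlier proof that we know of.
\citet{liu2024representation} proved oracle inequalities for neural KG regression and bounded the pseudo-dimension by summing over relations, as we do in Lemma~\ref{lem:pdim}.

\textbf{Information-plus-noise kernel matrices.}
\citet{elkaroui2010information} studied this noise model for a single view, with both distance and inner-product kernels.
His Theorem~2.1 replaces each squared distance by its mean and bounds the Frobenius error through a Lipschitz constant and a variance.
The fluctuation half of Lemma~\ref{lem:kernel} follows that argument.
We add that the same variance gives the smaller bias bound needed for averaging over views, and we compute it directly for inner products.

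\textbf{Eigenspace perturbation.}
The original proof invokes the Davis--Kahan variant of \citet{yu2015useful}.
We use the variational argument of \citet[Lemma~4.2 and Corollary~4.1]{vu2013minimax}, which fits the shared-eigenspace assumption as it stands.
Lemma~\ref{lem:sintheta} is a special case of their result, and we include its proof.

\textbf{Oracle inequalities for least squares.}
Bounds of the type in Lemma~\ref{lem:oracle} are classical \citep{gyorfi2002distribution}, and our proof combines known devices.
The ghost sample comes from \citet{vapnik1971uniform}, and the counting of rounded functions from \citet[Theorem~12.2]{anthony1999neural}.
Averaging an exponential moment over swaps is the exchangeable-prior method of \citet{catoni2007pac} and \citet{audibert2004pac}; see also \citet{grunwald2021pac}.
Using a negative quadratic term in place of localization is the idea behind the offset complexities of \citet{liang2015learning}.

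\textbf{Networks on estimated coordinates.}
\citet{fan2022factor} obtained a similar four-term risk decomposition for ReLU regression on estimated latent factors.
Clipping to the unit cube with extra ReLU layers is a device that \citet{schmidthieber2020nonparametric} used to compose networks.

\section{The PNKG Framework}
\label{sec:setup}
We recall the two stages, mostly in the notation of \citet{zhang2026unified}.

\subsection{Pretraining by weighted KPCA}
There are $N$ entities and $S$ views.
View $s$ has a kernel $k_s$ and describes entity $j$ by a vector $u_{s,j}\in\R^{m_s}$, which is a noisy copy of a signal $v_{s,j}$.
For a vector $w$ in the probability simplex $\Delta_S$, put
\[
K_s^{\rm obs}(j,k):=\frac{k_s(u_{s,j},u_{s,k})}{N},\qquad
K_s^{\rm sig}(j,k):=\frac{k_s(v_{s,j},v_{s,k})}{N},\qquad
K^{\rm obs}(w):=\sum_{s=1}^S w_sK_s^{\rm obs}.
\]
The columns of $\hZ\in\R^{N\times d}$ are orthonormal eigenvectors of $K^{\rm obs}(w)$ for its $d$ largest eigenvalues, with ties broken arbitrarily.
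The $j$th row $\widehat z_j$ represents entity $j$.

\subsection{Least squares with relation-wise networks}
With $K$ relations, the triples form the finite set $\cX=[N]\times[K]\times[N]$.
The labeled data are $X_i\in\cX$ and $Y_i=f^\star(X_i)+\eps_i$ for $i\in[n]$.

As in \citet{yarotsky2017error} and \citet{bartlett2019nearly}, a ReLU network is built on a directed acyclic graph, its \emph{architecture}.
Its parameters are a weight on each edge and a bias at each non-input node, and its output node is affine.
Write $\Pi_B$ for clipping to $[-B,B]$, applied coordinatewise to vectors.
The class $\cF_{\hZ}$ consists of the functions
\[
(h,r,t)\longmapsto\Pi_B\{F_r(\widehat z_h,\widehat z_t)\},
\]
where $F_1,\ldots,F_K:\R^{2d}\to\R$ are ReLU networks, each of depth at most $D$ and with at most $W$ parameters.
The predictor $\widehat f\in\cF_{\hZ}$ satisfies
\begin{equation}
\mathcal R_n(\widehat f)\le\inf_{f\in\cF_{\hZ}}\mathcal R_n(f)+\delta_{\rm opt},
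\qquad
\mathcal R_n(f):=\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2.
\label{eq:erm}
\end{equation}

\section{Theoretical Results}
\label{sec:theory}
We state the subspace bound first and the risk bound second.
Appendix~\ref{app:assumptions} lists the assumptions and kernel scales in full, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Subspace recovery}
\textbf{Assumptions.}
The views are independent, and each has a linear, Gaussian distance, or nonlinear inner-product kernel.
We write $\mathcal S_{\rm ip}$ for the set of views of the last kind.
The signal matrices have the form $K_s^{\rm sig}=\Zs\Lambda_s\Zs^\top+R_s^{\rm sig}$, with a common leading eigenspace spanned by the $d$ orthonormal columns of $\Zs$.

\textbf{Error scales and eigengap.}
Appendix~\ref{app:scales} attaches to each view a signal multiplier $\alpha_s$, derivative bounds $L_{s,1}$ and $L_{s,2}$, a noise scale $\eta_s$, and a diagonal correction $d_s$ that vanishes outside $\mathcal S_{\rm ip}$.
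Define
\begin{gather*}
\mathcal B(w):=\sum_s w_s(L_{s,2}\eta_s^2+d_s),\qquad
\mathcal V(w):=\sum_s w_s^2L_{s,1}^2\eta_s^2,\\
\gamma(w):=\lambda_{\min}\Big(\sum_s w_s\alpha_s\Lambda_s\Big)-\Big\|\sum_s w_s\alpha_sR_s^{\rm sig}\Big\|_{\op},\qquad
\Ept(w,\delta):=\frac{\mathcal B(w)^2+\mathcal V(w)/\delta}{\gamma(w)^2}.
\end{gather*}
The subspace error is $\|\sin\Theta(\hZ,\Zs)\|_F=\|(I_N-\hZ\hZ^\top)\Zs\|_F$.

\begin{theorem}[Subspace recovery]
\label{thm:pretrain}
Let Assumptions~\ref{ass:model}--\ref{ass:indep} hold, and fix $w\in\Delta_S$ and $\delta\in(0,1)$.
With probability at least $1-\delta$,
\[
\|\sin\Theta(\hZ,\Zs)\|_F^2\le4C_0^2\,\Ept(w,\delta),
\]
where $C_0$, defined in~\eqref{eq:C0}, depends only on the concentration constants of the noise.
\end{theorem}

\subsection{End-to-end risk bound}
\textbf{Assumptions.}
The triples are drawn independently from a law $P$ with uniform head and tail marginals, and the label noise has sub-Gaussian variance proxy $\sigma_y^2$.
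The true scores are $\beta$-smooth, $L_\star$-Lipschitz functions of latent coordinates $Z^\star$.
These coordinates span the same subspace as $\Zs$, and $\kappa_A$ bounds the change of basis.

\textbf{Risk and complexity.}
Write $\|g\|_P^2:=\E_{X\sim P}\,g(X)^2$ and $p:=C_{\rm pd}KDW\log W$.
Here $C_{\rm pd}\ge1$ is any absolute constant for which $p$ bounds the pseudo-dimension of $\cF_{\hZ}$ for every $\hZ$.
Lemma~\ref{lem:pdim} shows that such a constant exists.

\begin{theorem}[End-to-end oracle inequality]
\label{thm:end2end}
Let Assumptions~\ref{ass:model}--\ref{ass:align} hold, and fix $w\in\Delta_S$ and $\delta\in(0,1)$.
If $p\le n$, $W\ge W_0$, and $D\ge C_D\log W$, then with probability at least $1-2(p/en)^p-\delta$ over both samples,
\begin{equation}
\begin{aligned}
\|\widehat f-f^\star\|_P^2\le{}&
\underbrace{C_1\Big(\frac{W}{\log W}\Big)^{-\beta/d}}_{\text{approximation}}
+\underbrace{C_2(\sigma_y^2+B^2)\frac{KDW\log W}{n}\log\frac{en}{KDW\log W}}_{\text{estimation}}\\
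&+\underbrace{C_3L_\star^2\kappa_A^2\,\Ept(w,\delta)}_{\text{pretraining}}
+\underbrace{4\delta_{\rm opt}}_{\text{optimization}}.
\end{aligned}
\label{eq:main}
\end{equation}
Here $W_0$ and $C_D$ depend only on $(d,\beta)$, $C_1$ depends only on $(d,\beta,R_\star,S_\beta)$, $C_2=440C_{\rm pd}$, and $C_3=224C_0^2$.
\end{theorem}

\textbf{Comparison with the original statement.}
Theorem~2 of \citet{zhang2026unified} has the same hypotheses, with the depth condition written as $D\gtrsim\log W$.
Its failure probability is $10(p/en)^p+\delta$, and it has $L_\star^2+B^2$ in place of $L_\star^2$.
Its version of $\Ept$ dominates ours up to a factor that depends only on the noise constants (Remark~\ref{rem:scales}).
Theorems~\ref{thm:pretrain} and~\ref{thm:end2end} therefore imply both original theorems, with the stated dependence of all constants.

\section{Discussion}
\textbf{Where the proof becomes simpler.}
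Table~\ref{tab:compare} compares the two arguments.
The largest saving comes from stopping the Taylor expansion one order earlier.
The linear term has mean zero, so a quadratic remainder already gives a bias of order $\eta_s^2$, and no moment of $T$ beyond the second is needed.

\begin{table}[ht]
\centering\small
\caption{The two proofs step by step. Both rely on the Sauer--Shelah lemma and on the standard approximation and pseudo-dimension bounds for ReLU networks.}
\label{tab:compare}
\begin{tabular}{p{0.13\linewidth}p{0.43\linewidth}p{0.33\linewidth}}
\toprule
Step & \citet{zhang2026unified} & This paper\\
\midrule
Kernels & Three lemmas; cubic remainders, sixth moments, tensorization, polarization, hypercontractivity & Variance of a quadratic statistic (Lemma~\ref{lem:kernel})\\
Subspace & Eigengap lemma and cited Davis--Kahan theorem & Trace inequality (Lemma~\ref{lem:sintheta})\\
Estimation & Cited oracle inequality, with its proof adapted & One exponential moment (Lemma~\ref{lem:oracle})\\
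Transfer & Procrustes bound, boundary margin, two cases & Project and clip (Lemma~\ref{lem:comparator})\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Unused hypotheses.}
We have kept the original assumptions, but the proof does not use all of them.
It needs no third derivative of the kernel profile, no bound on $\nu_s$, no signal moment other than $q=2$ in the Gaussian regime, no margin between the latent coordinates and the boundary of the cube, and no bound on $\|A_\star\|_{\op}$.
The concentration hypothesis enters only through the fourth-moment bound~\eqref{eq:fourth}.

\textbf{Limitations.}
The rates in $n$, $W$, and $m_s$ are the original ones, as is the factor $1/\delta$.
We have not tried to optimize the numerical constants.
Like the original, the proof requires frozen coordinates and view weights that do not depend on the pretraining data.

\appendix
\section{Assumptions and Kernel Regimes}
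\label{app:assumptions}
The assumptions below are those of \citet{zhang2026unified}, with the same numbering.

\subsection{Pretraining assumptions}
\begin{assumption}[Information plus noise]
\label{ass:model}
For all $s$ and $j$, $u_{s,j}=v_{s,j}+\sigma_{s,j}\eps_{s,j}/\sqrt{m_s}$, with deterministic scales $\sigma_{s,j}$.
\end{assumption}

\begin{assumption}[Noise regimes]
\label{ass:noise}
In each view the vectors $\eps_{s,1},\ldots,\eps_{s,N}$ are i.i.d.\ and centered, and one of the following holds.
\begin{enumerate}
\item \textbf{Inner-product regime.}
There are constants $C_s,c_s,q_s>0$, free of $N$ and $m_s$, such that every $1$-Lipschitz $F:\R^{m_s}\to\R$ satisfies
\[
\P\{|F(\eps_{s,j})-\E F(\eps_{s,j})|>r\}\le C_s\exp(-c_sr^{q_s}),\qquad r>0.
\]
Also $\nu_s:=\E\|\eps_{s,j}\|_2^2/m_s=O(1)$, $|\sigma_{s,j}|\le\sigma_{s,\infty}$, and $|v_{s,j}^\top v_{s,k}|\le B_{s,N}$ for all $j,k$.
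\item \textbf{Gaussian regime.}
Here $\sigma_{s,j}=\sigma_s$ and $\eps_{s,j}\sim N(0,\Psi_s)$ with $\tr\Psi_s=m_s$.
For some $a_s\in\R^{m_s}$, we have $N^{-1}\sum_j\|v_{s,j}-a_s\|_2^{2q}\le B_{s,N}^q$ for $q=1,2,3$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Shared eigenspace]
\label{ass:shared}
For every $s$, $K_s^{\rm sig}=\Zs\Lambda_s\Zs^\top+R_s^{\rm sig}$, where $\Zs^\top\Zs=I_d$, $\Lambda_s\succeq0$, and $R_s^{\rm sig}$ is symmetric with $R_s^{\rm sig}\Zs=0$.
\end{assumption}

\begin{assumption}[Separation]
\label{ass:gap}
For every $s$, $\gamma_s:=\lambda_{\min}(\Lambda_s)-\|R_s^{\rm sig}\|_{\op}>0$.
\end{assumption}

\begin{assumption}[Independence]
\label{ass:indep}
The signals are deterministic.
The noise arrays of the $S$ views and the labeled sample are mutually independent.
\end{assumption}

\subsection{Supervised-stage assumptions}
\begin{assumption}[Sampling]
\label{ass:sampling}
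The triples $X_1,\ldots,X_n$ are i.i.d.\ with law $P$, under which the head and the tail are each uniform on $[N]$.
Given the triples, the $\eps_i$ are independent and satisfy $\E[e^{\lambda\eps_i}\mid X_1,\ldots,X_n]\le e^{\lambda^2\sigma_y^2/2}$ for all $\lambda\in\R$.
Moreover $|f^\star|\le B$.
\end{assumption}

\begin{assumption}[Smooth latent scores]
\label{ass:smooth}
There are $R_\star>1$, an integer $\beta\ge1$, a matrix $Z^\star\in\R^{N\times d}$ whose rows satisfy $\|z_j^\star\|_2\le R_\star-1$, and functions $g_r^\star:[-R_\star,R_\star]^{2d}\to[-B,B]$ such that
\[
f^\star(h,r,t)=g_r^\star(z_h^\star,z_t^\star),\qquad
\|g_r^\star\|_{W^{\beta,\infty}}:=\max_{|\alpha|\le\beta}\|\partial^\alpha g_r^\star\|_{L^\infty}\le S_\beta.
\]
\end{assumption}
Sobolev functions are identified with their continuous versions.
We let $L_\star$ be any constant such that $|g_r^\star(a,b)-g_r^\star(a',b')|\le L_\star(\|a-a'\|_2+\|b-b'\|_2)$ on the cube for all $r$.
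The value $\sqrt d\,S_\beta$ always qualifies.

\begin{assumption}[Alignment]
\label{ass:align}
We have $\sqrt N\,\Zs=Z^\star A_\star$ for an invertible $A_\star$ with $\|A_\star\|_{\op}\le\kappa_A$ and $\|A_\star^{-1}\|_{\op}\le\kappa_A$.
\end{assumption}

\subsection{Kernel-specific scales}
\label{app:scales}
Each kernel has the form $k_s(u,u')=\varphi_s(T(u,u'))$, where $|\varphi_s'|\le L_{s,1}$ and $|\varphi_s''|\le L_{s,2}$ on the range of $T$:
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Kernel & $T(u,u')$ & $\varphi_s(x)$ & $L_{s,1}$ & $L_{s,2}$ & $\alpha_s$ & $d_s$\\
\midrule
Linear & $u^\top u'$ & $x$ & $1$ & $0$ & $1$ & $0$\\
Inner product & $u^\top u'$ & $f_s(x)$ & $\|f_s'\|_\infty$ & $\|f_s''\|_\infty$ & $1$ & $L_{s,1}\nu_s\sigma_{s,\infty}^2/\sqrt N$\\
Gaussian & $\|u-u'\|_2^2$ & $e^{-\tau_sx}$ & $\tau_s$ & $\tau_s^2$ & $e^{-2\tau_s\sigma_s^2}$ & $0$\\
\bottomrule
\end{tabular}
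\end{center}
Here $\tau_s>0$, and $f_s\in C^3(\R)$ has three bounded derivatives.
Views of the first two kinds satisfy Assumption~\ref{ass:noise}(1), and linear views have a homogeneous noise scale $\sigma_{s,j}=\sigma_{s,\infty}$.
Gaussian views satisfy Assumption~\ref{ass:noise}(2).
In the two regimes we set, respectively,
\[
\eta_s^2:=\frac{\sigma_{s,\infty}^2B_{s,N}+\sigma_{s,\infty}^4(1+\nu_s)}{m_s}
\qquad\text{and}\qquad
\eta_s^2:=\frac{\sigma_s^2\|\Psi_s\|_{\op}B_{s,N}}{m_s}+\frac{\sigma_s^4\tr(\Psi_s^2)}{m_s^2}.
\]
In the inner-product regime, integrating the tail bound shows that every $1$-Lipschitz $F$ satisfies
\begin{equation}
\E|F(\eps_{s,j})-\E F(\eps_{s,j})|^4\le\mu_s^2,
\qquad
\mu_s:=\Big(1+\int_0^\infty4r^3C_se^{-c_sr^{q_s}}\,dr\Big)^{1/2}.
\label{eq:fourth}
\end{equation}
With $\mu_s:=1$ for Gaussian views, put
\begin{equation}
C_0:=32\max_s\mu_s^2.
\label{eq:C0}
\end{equation}

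\begin{remark}[The original scales]
\label{rem:scales}
In place of $L_{s,2}\eta_s^2$, $d_s$, and $L_{s,1}^2\eta_s^2$, \citet{zhang2026unified} use
\[
C_{s,b}(L_{s,2}\bar\eta_s^2+L_{s,3}\bar\eta_s^3),\qquad C_{s,b}d_s,\qquad
C_{s,v}(L_{s,1}^2\bar\eta_s^2+L_{s,2}^2\bar\eta_s^4+L_{s,3}^2\bar\eta_s^6).
\]
Here $L_{s,3}$ bounds $|\varphi_s'''|$, and $C_{s,b},C_{s,v}>0$ depend only on the noise constants.
For $s\in\mathcal S_{\rm ip}$, $\bar\eta_s$ is the sum of the square roots of the two terms of $\eta_s^2$; otherwise $\bar\eta_s=\eta_s$.
Since $\bar\eta_s\ge\eta_s$, our $\Ept$ is at most $\max_s\max\{C_{s,b}^{-2},C_{s,v}^{-1}\}$ times theirs.
\end{remark}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:pretrain} (subspace recovery)}

\begin{lemma}[Kernel bias and variance]
\label{lem:kernel}
For each view $s$ there is a number $\chi_s$ such that
\[
\|\E K_s^{\rm obs}-\alpha_sK_s^{\rm sig}-\chi_sI_N\|_F\le C_0L_{s,2}\eta_s^2+d_s,
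\qquad
\E\|K_s^{\rm obs}-\E K_s^{\rm obs}\|_F^2\le C_0L_{s,1}^2\eta_s^2.
\]
\end{lemma}

\begin{proof}
Drop the index $s$ and let $T_{jk}:=T(u_j,u_k)$.
Taylor's theorem at $\E T_{jk}$, whose linear term has mean zero, and the Lipschitz bound give
\[
|\E\varphi(T_{jk})-\varphi(\E T_{jk})|\le\tfrac12L_2\Var T_{jk},
\qquad
\Var\varphi(T_{jk})\le\E\{\varphi(T_{jk})-\varphi(\E T_{jk})\}^2\le L_1^2\Var T_{jk}.
\]
Put $K^\sharp(j,k):=\varphi(\E T_{jk})/N$, and let $\rho$ be the root mean square of the $N^2$ numbers $\Var T_{jk}$.
Their mean is at most $\rho$, so summing over the entries yields
\[
\|\E K^{\rm obs}-K^\sharp\|_F\le\tfrac12L_2\rho,
\qquad
\E\|K^{\rm obs}-\E K^{\rm obs}\|_F^2\le L_1^2\rho.
\]
It remains to check that $\|K^\sharp-\alpha K^{\rm sig}-\chi I_N\|_F\le d_s$ for some $\chi$, and that $\rho\le C_0\eta^2$.

\emph{Inner products.}
Here $\E T_{jk}=v_j^\top v_k+\nu\sigma_j^2\mathbf 1_{\{j=k\}}$.
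Hence $K^\sharp-K^{\rm sig}$ is diagonal, with entries of size at most $L_1\nu\sigma_\infty^2/N$.
For $s\in\mathcal S_{\rm ip}$ its Frobenius norm is at most $d_s$, and for a linear view it is a multiple of $I_N$.

Let $\theta:=\mu\sigma_\infty^2/m$ and $H:=B_N+\nu\sigma_\infty^2$, so that $\|v_j\|_2^2\le\E\|u_j\|_2^2\le H$.
By~\eqref{eq:fourth}, a $1$-Lipschitz function of $u_j$ has fourth central moment at most $\theta^2$, and hence variance at most $\theta$.
In particular $\E\{x^\top(u_j-v_j)\}^2\le\theta\|x\|_2^2$ for every $x$.
For $j\ne k$,
\[
T_{jk}-\E T_{jk}=u_k^\top(u_j-v_j)+v_j^\top(u_k-v_k).
\]
The first term has mean zero given $u_k$, so the two terms are uncorrelated and
$\Var T_{jk}\le\theta\,\E\|u_k\|_2^2+\theta\|v_j\|_2^2\le2\theta H$.
For $j=k$, write $\|u_j\|_2=\bar r+\xi$ with $\bar r:=\E\|u_j\|_2\le\sqrt H$.
The norm is $1$-Lipschitz, so
\[
\Var T_{jj}\le\E(T_{jj}-\bar r^2)^2=\E(2\bar r\xi+\xi^2)^2\le8\theta H+2\theta^2.
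\]
Since $\theta H\le\mu\eta^2$ and $\theta^2\le\mu^2\eta^2$, we get $\rho\le10\mu^2\eta^2\le C_0\eta^2$.

\emph{Squared distances.}
Here $T_{jj}=0$.
For $j\ne k$, we have $u_j-u_k\sim N(v_j-v_k,\Gamma)$ with $\Gamma:=2\sigma^2\Psi/m$, so
\[
\E T_{jk}=\|v_j-v_k\|_2^2+2\sigma^2,
\qquad
\Var T_{jk}=4(v_j-v_k)^\top\Gamma(v_j-v_k)+2\tr(\Gamma^2).
\]
The first identity gives $K^\sharp=\alpha K^{\rm sig}+N^{-1}(1-\alpha)I_N$.
Since $\|v_j-v_k\|_2^2\le2\|v_j-a\|_2^2+2\|v_k-a\|_2^2$, the case $q=2$ of Assumption~\ref{ass:noise}(2) bounds the root mean square of the numbers $\|v_j-v_k\|_2^2$ by $4B_N$.
Therefore $\rho\le16\|\Gamma\|_{\op}B_N+2\tr(\Gamma^2)\le32\eta^2\le C_0\eta^2$.
\end{proof}

\begin{lemma}[Variational $\sin\Theta$ bound, after Vu and Lei]
\label{lem:sintheta}
Let $G=Z\Lambda Z^\top+R$, where $Z^\top Z=I_d$, $\Lambda$ and $R$ are symmetric, $RZ=0$, and $\gamma:=\lambda_{\min}(\Lambda)-\|R\|_{\op}>0$.
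If the columns of $\hZ$ are $d$ leading orthonormal eigenvectors of a symmetric matrix $\widehat G$, then
\[
\vartheta:=\|(I-\hZ\hZ^\top)Z\|_F\le\sqrt2\,\|\widehat G-G\|_F/\gamma.
\]
\end{lemma}

\begin{proof}
For the projectors $Q:=ZZ^\top$ and $\widehat Q:=\hZ\hZ^\top$, we have $\vartheta^2=d-\tr(Q\widehat Q)=\frac12\|Q-\widehat Q\|_F^2$.
The matrix $Z^\top(I-\widehat Q)Z$ is positive semidefinite with trace $\vartheta^2$.
Also $R\preceq\|R\|_{\op}(I-Q)$ and $\tr\{(I-Q)\widehat Q\}=\vartheta^2$.
Hence
\[
\langle G,Q-\widehat Q\rangle=\tr\{\Lambda Z^\top(I-\widehat Q)Z\}-\tr(R\widehat Q)\ge\gamma\vartheta^2.
\]
On the other hand, $\widehat Q$ maximizes $\langle\widehat G,\cdot\rangle$ over orthogonal projectors of rank $d$, so $\langle\widehat G,Q-\widehat Q\rangle\le0$.
Subtracting gives $\gamma\vartheta^2\le\langle G-\widehat G,Q-\widehat Q\rangle\le\sqrt2\,\vartheta\|\widehat G-G\|_F$.
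\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pretrain}]
Take $G:=\sum_sw_s\alpha_sK_s^{\rm sig}$ and $\widehat G:=K^{\rm obs}(w)-(\sum_sw_s\chi_s)I_N$.
The shift does not change the leading eigenvectors.
By Assumptions~\ref{ass:shared} and~\ref{ass:gap}, Lemma~\ref{lem:sintheta} applies with $Z=\Zs$ and $\gamma=\gamma(w)\ge\sum_sw_s\alpha_s\gamma_s>0$.
Lemma~\ref{lem:kernel} and the independence of the views give
\[
\|\E\widehat G-G\|_F\le C_0\mathcal B(w),\qquad
\E\|\widehat G-\E\widehat G\|_F^2\le C_0\mathcal V(w).
\]
By Markov's inequality, $\|\widehat G-G\|_F^2\le2C_0^2\{\mathcal B(w)^2+\mathcal V(w)/\delta\}$ with probability at least $1-\delta$.
Lemma~\ref{lem:sintheta} now gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:end2end} (end-to-end risk bound)}
The pseudo-dimension $\Pdim(\cF)$ is the VC dimension of the class of maps $(x,y)\mapsto\mathbf 1\{f(x)>y\}$, $f\in\cF$.
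We quote three general results.
\begin{itemize}
\item[(F1)] \citep{sauer1972density,shelah1972combinatorial}
A subset of $\{0,1\}^m$ of VC dimension at most $v$ has at most $\sum_{i\le v}\binom mi$ elements.
By the binomial theorem, this is at most $x^{-v}(1+x)^m$ for every $x\in(0,1]$.
When $0<v\le m$, taking $x=v/m$ gives the bound $(em/v)^v$.
\item[(F2)] \citep{bartlett2019nearly}
The networks with a given ReLU architecture of depth at most $D$ and at most $W\ge2$ parameters have pseudo-dimension at most $c_{\rm vc}DW\log W$, for an absolute constant $c_{\rm vc}$.
\item[(F3)] \citep[Theorem~1]{yarotsky2017error}
There is $c=c(d,\beta)\ge1$ such that, for $\epsilon\in(0,1)$, every function in the unit ball of $W^{\beta,\infty}([0,1]^{2d})$ is uniformly within $\epsilon$ of a ReLU network of depth at most $c\log(e/\epsilon)$ with at most $c\,\epsilon^{-2d/\beta}\log(e/\epsilon)$ parameters.
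\end{itemize}

\begin{lemma}[Oracle inequality]
\label{lem:oracle}
Let Assumption~\ref{ass:sampling} hold.
Let $\cF$ be a fixed class of functions $\cX\to[-B,B]$, let $f_0\in\cF$ be fixed, and let $p>0$ satisfy $\Pdim(\cF)\le p\le n$.
With probability at least $1-2(p/en)^p$, every $f\in\cF$ satisfies
\[
\|f-f^\star\|_P^2\le7\|f_0-f^\star\|_P^2+4\{\mathcal R_n(f)-\mathcal R_n(f_0)\}+440(\sigma_y^2+B^2)\frac pn\log\frac{en}p.
\]
\end{lemma}

\begin{proof}
Put $\ell:=p\log(en/p)\in[p,n]$ and $\lambda:=1/\{96(\sigma_y^2+B^2)\}$.
Draw $X_1',\ldots,X_n'$ i.i.d.\ from $P$, independently of the data, and write $\E'$ for the expectation over them.
For any $f:\cX\to[-B,B]$, let
\[
a_i:=\{f(X_i)-f^\star(X_i)\}^2,\qquad b_i:=\{f_0(X_i)-f^\star(X_i)\}^2,
\]
and let $a_i',b_i'$ be the same quantities at $X_i'$.
All four lie in $[0,4B^2]$.
Define
\[
\psi(f):=\sum_{i=1}^n\big[a_i'-7b_i'-4a_i+4b_i+8\eps_i\{f(X_i)-f_0(X_i)\}\big].
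\]
Expanding the squares in $\mathcal R_n$ shows that
\[
n^{-1}\E'\psi(f)=\|f-f^\star\|_P^2-7\|f_0-f^\star\|_P^2-4\{\mathcal R_n(f)-\mathcal R_n(f_0)\}.
\]
So we must show that $\sup_{f\in\cF}\E'\psi(f)\le440(\sigma_y^2+B^2)\ell$ with probability at least $1-2e^{-\ell}$.

\emph{Step 1: rounding.}
Let $q:=\lceil n/p\rceil\le2n/p$ and $\omega:=2B/q\le2Bp/n$.
Round each $f\in\cF$ up to the grid $\{-B+k\omega:0\le k\le q\}$, and let $\cG$ be the set of restrictions of the rounded functions to $\{X_1,X_1',\ldots,X_n,X_n'\}$.
Such a restriction is determined by the $2nq$ bits $\mathbf 1\{f(x)>-B+k\omega\}$, where $x$ runs over the $2n$ points and $0\le k<q$.
By (F1),
\[
|\cG|\le(2enq/p)^p\le(4en^2/p^2)^p\le e^{3\ell}.
\]
Rounding moves $f$ by at most $\omega$, and each of $a_i,a_i'$ by at most $4B\omega$.
Hence
\begin{equation}
\sup_{f\in\cF}\E'\psi(f)\le\Phi+20B\omega n+8\omega\sum_i|\eps_i|,
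\qquad
\Phi:=\E'\max_{f\in\cG}\psi(f).
\label{eq:rounding}
\end{equation}

\emph{Step 2: the exponential moment.}
Jensen's inequality gives $\E e^{\lambda\Phi}\le\E\sum_{f\in\cG}e^{\lambda\psi(f)}$.
Condition on the $2n$ points, which fixes $\cG$, and integrate out the noise.
Since $\{f(X_i)-f_0(X_i)\}^2\le2(a_i+b_i)$, the term containing $\eps_i$ contributes a factor of at most $e^{64\lambda^2\sigma_y^2(a_i+b_i)}\le e^{\lambda(a_i+b_i)}$.
The $i$th exponent thus becomes $\lambda(a_i'-3a_i+5b_i-7b_i')=\lambda(V_i-U_i)$, where
\[
U_i:=a_i+a_i'+b_i+b_i',\qquad V_i:=2(a_i'-a_i)+6(b_i-b_i').
\]
Exchanging $X_i$ with $X_i'$ preserves the law of the $2n$ points, the set $\cG$, and $U_i$, while it changes the sign of $V_i$.
Averaging over all $2^n$ sets of exchanges gives
\[
\E e^{\lambda\Phi}\le\E\sum_{f\in\cG}\prod_{i=1}^ne^{\lambda(V_i-U_i)}
=\E\sum_{f\in\cG}\prod_{i=1}^ne^{-\lambda U_i}\cosh(\lambda V_i).
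\]
Now $|V_i|\le6U_i$ and $|V_i|\le32B^2$, so $\cosh(\lambda V_i)\le e^{\lambda^2V_i^2/2}\le e^{96\lambda^2B^2U_i}\le e^{\lambda U_i}$.
Every product is therefore at most $1$, and $\E e^{\lambda\Phi}\le e^{3\ell}$.

\emph{Step 3: conclusion.}
Markov's inequality gives $\P(\Phi>4\ell/\lambda)\le e^{-\ell}$.
The sum $\sum_i|\eps_i|$ is the largest of the $2^n$ sums $\sum_i\pm\eps_i$, each of which is sub-Gaussian with variance proxy $n\sigma_y^2$.
Hence $\P(\sum_i|\eps_i|>2\sigma_yn)\le2^ne^{-2n}\le e^{-\ell}$.
Outside these two events, the right side of the inequality in~\eqref{eq:rounding} is at most
\[
384(\sigma_y^2+B^2)\ell+40B^2p+32B\sigma_yp\le440(\sigma_y^2+B^2)\ell.\qedhere
\]
\end{proof}

\begin{lemma}[Pseudo-dimension]
\label{lem:pdim}
If $W\ge2d$, then $\Pdim(\cF_{\hZ})\le4(c_{\rm vc}+6)KDW\log W$ for every $\hZ$.
\end{lemma}

\begin{proof}
Suppose that $\cF_{\hZ}$ shatters a set of pairs $(x,y)$, of which $m$ have relation $r$.
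Every threshold $y$ must lie in $[-B,B)$, where $\Pi_B(F_r)>y$ is equivalent to $F_r>y$.
So the unclipped networks shatter $m$ pairs.
An architecture has at most $2W$ nodes and $W$ edges, so there are at most $W(4W^2+1)^W\le W^{6W}$ architectures.
With $v:=c_{\rm vc}DW\log W$, (F2) and the case $x=1/2$ of (F1) give $2^m\le W^{6W}2^v(3/2)^m$.
Since $\log(4/3)>1/4$, it follows that $m\le4(v+6W\log W)$.
Now sum over $r$.
\end{proof}

\begin{lemma}[Project and clip]
\label{lem:comparator}
Let Assumptions~\ref{ass:sampling}--\ref{ass:align} hold.
There are $W_0\ge2d$ and $C_D$, depending only on $(d,\beta)$, and $C_{\rm app}$, depending only on $(d,\beta,R_\star,S_\beta)$, with the following property.
If $W\ge W_0$ and $D\ge C_D\log W$, then for every $\hZ$ with orthonormal columns, some $f_0\in\cF_{\hZ}$ satisfies
\[
\|f_0-f^\star\|_P\le C_{\rm app}\Big(\frac W{\log W}\Big)^{-\beta/(2d)}+2L_\star\kappa_A\|\sin\Theta(\hZ,\Zs)\|_F.
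\]
\end{lemma}

\begin{proof}
\emph{Coordinates.}
Let $A:=\hZ^\top Z^\star$ and $\widetilde z_j:=\Pi_{R_\star}(A^\top\widehat z_j)$.
By Assumption~\ref{ass:align},
\[
Z^\star-\hZ A=(I-\hZ\hZ^\top)Z^\star=\sqrt N\,(I-\hZ\hZ^\top)\Zs A_\star^{-1}.
\]
The map $\Pi_{R_\star}$ is $1$-Lipschitz and fixes every $z_j^\star$, so
\begin{equation}
\frac1N\sum_{j=1}^N\|\widetilde z_j-z_j^\star\|_2^2\le\frac1N\|\hZ A-Z^\star\|_F^2\le\kappa_A^2\|\sin\Theta(\hZ,\Zs)\|_F^2.
\label{eq:coords}
\end{equation}

\emph{Networks.}
With $c$ from (F3), put $c':=c(1+\beta)$, $C_D:=c'+2$, and $\epsilon:=\{W/(2c'\log W)\}^{-\beta/(2d)}$.
Choose $W_0\ge4d(2d+3)$ so that $\epsilon<1$ for all $W\ge W_0$.
Then $\log(e/\epsilon)\le(1+\beta)\log W$.
On $[0,1]^{2d}$, the function $y\mapsto g_r^\star(2R_\star y-R_\star\mathbf 1)$ has Sobolev norm at most $M:=(2R_\star)^\beta S_\beta$.
By (F3) and a rescaling of the output, it is uniformly within $M\epsilon$ of a network $H_r$ of depth at most $c'\log W$ with at most $W/2$ parameters.

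Define $F_r(a,b)$ by feeding $H_r$ with the $2d$ numbers
\[
\Big(1-\Big(\frac12-\frac{x_k}{2R_\star}\Big)_+\Big)_+=\frac{\Pi_{R_\star}(x_k)+R_\star}{2R_\star}\in[0,1],
\qquad x:=(A^\top a,A^\top b)\in\R^{2d}.
\]
This adds two ReLU layers and $2d(2d+3)\le W/2$ parameters.
Hence $f_0(h,r,t):=\Pi_B\{F_r(\widehat z_h,\widehat z_t)\}$ belongs to $\cF_{\hZ}$, and $F_r(\widehat z_h,\widehat z_t)$ is within $M\epsilon$ of $g_r^\star(\widetilde z_h,\widetilde z_t)$.
Because $|f^\star|\le B$, clipping the output does not increase the error, so every triple satisfies
\[
|f_0(h,r,t)-f^\star(h,r,t)|\le M\epsilon+L_\star\big(\|\widetilde z_h-z_h^\star\|_2+\|\widetilde z_t-z_t^\star\|_2\big).
\]
Take $L^2(P)$ norms, and use the uniform marginals together with~\eqref{eq:coords}.
This proves the claim with $C_{\rm app}:=M(2c')^{\beta/(2d)}$.
\end{proof}

\paragraph{Completion of the proof.}
Condition on the pretraining data.
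This fixes $\cF_{\hZ}$ and the function $f_0$ of Lemma~\ref{lem:comparator}, and by Assumption~\ref{ass:indep} it leaves the law of the labeled sample unchanged.
By~\eqref{eq:erm}, $\mathcal R_n(\widehat f)-\mathcal R_n(f_0)\le\delta_{\rm opt}$.
Lemmas~\ref{lem:oracle} and~\ref{lem:comparator} therefore give
\begin{align*}
\|\widehat f-f^\star\|_P^2\le{}&14C_{\rm app}^2\Big(\frac W{\log W}\Big)^{-\beta/d}
+440(\sigma_y^2+B^2)\frac pn\log\frac{en}p\\
&+56L_\star^2\kappa_A^2\|\sin\Theta(\hZ,\Zs)\|_F^2+4\delta_{\rm opt}
\end{align*}
with conditional, and hence unconditional, probability at least $1-2(p/en)^p$.
By Theorem~\ref{thm:pretrain}, the squared subspace error is at most $4C_0^2\Ept(w,\delta)$ outside a further event of probability at most $\delta$.
Finally, $C_{\rm pd}\ge1$ implies $\log(en/p)\le\log\{en/(KDW\log W)\}$.
This proves~\eqref{eq:main} with $C_1=14C_{\rm app}^2$, $C_2=440C_{\rm pd}$, and $C_3=224C_0^2$.
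\qed

\section{Disclosure of AI Assistance}
This paper, including its proofs, was written by an AI system.

\end{document}
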